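# COMBINING NEWTON-LIKE METHODS IN AN ORDER-OPTIMAL NUMBER OF ROUNDS UNDER THE CENTER KANTOROVICH CONDITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The modified Newton-like method converges under the center-Lipschitz form of the Kantorovich condition, but its error may decay only like $1/n$. Assume that the derivative is Lipschitz continuous and can be evaluated with a known error bound. We determine, up to an absolute factor, how many rounds of simultaneous evaluations a deterministic method needs, in the worst case over Banach spaces, to reach any tolerance not exceeding half the Kantorovich radius. A combination of Newton-like methods attains this order. With exact derivatives it converges geometrically even in the equality case of the condition, at a cost governed by the square root of the Kantorovich number. Its total number of evaluations is then optimal up to an iterated logarithm of that number. A numerical example is included.

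*Mathematics Subject Classification.* 65J15, 65H10, 47H10, 65Y20.

*Key words and phrases.* Newton-like method, modified Newton-like method, Banach space, semilocal convergence, center-Lipschitz condition, lower complexity bound.

## 1. INTRODUCTION

We study how quickly one can approximate a locally unique solution $x^*$ of

$$F(x)=0, \tag{1}$$

where $F$ maps a convex subset $D$ of a real Banach space $X$ into a Banach space $Y$ and is Fréchet differentiable. Two standard iterations are the Newton-like method

$$y_{n+1}=y_n-A(y_n)^{-1}F(y_n), \tag{2}$$

in which $A(x)\in L(X,Y)$ approximates $F'(x)$, and the modified Newton-like method

$$x_{n+1}=x_n-A_0^{-1}F(x_n), \tag{3}$$

in which the invertible operator $A_0$ is fixed, usually as $A(x_0)$.

Let $\eta$ bound the first step of (3). Let $K$ and $M_0\le K$ be Lipschitz and center-Lipschitz constants of $A_0^{-1}F'$, and let $\mu_0<1$ bound the relative error of $A_0$ at $x_0$. Put

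$$\kappa=\frac{2K\eta}{(1-\mu_0)^2},\qquad \Delta=\sqrt{(1-\mu_0)^2-2M_0\eta}.$$

Argyros [2, Theorem 2.2] proves that (3) converges if $\kappa\le1$. He observes [2, Remark 2.3(e)] that the center condition $2M_0\eta\le(1-\mu_0)^2$ is enough; see also [8], [11]. The weakened criteria for Newton's method in [4], [9] do not cover this whole range when $K>M_0$. The proposal of [2], [3] is to run (3) until the Kantorovich test for (2) is passed.

This strategy is slow near the boundary of the center condition. If $K\ge2M_0$, the a priori bounds pass the test only after a number of steps that grows at least like $1/\Delta$. For $\Delta=0$ they never pass it, and the error bound is of order $1/n$ (Remark 2.5(a)). For damped Newton methods, the bound in [16] on the number of damped steps is of order $K\eta/\Delta^2$ in this notation.

Under the center condition, and with no restriction on $\kappa$, we construct a different combination of (2) and (3). With exact derivatives it reaches accuracy $\varepsilon\le r^*/2$ within

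$$O\Big((1+\sqrt\kappa)\ln\frac{r^*}{\varepsilon}\Big)$$

rounds of evaluations, where $r^*$ is the Kantorovich radius. If $\Delta>0$, the number of rounds is also

$$O\Big((1+\sqrt\kappa)\ln\frac{2(1-\mu_0)}{\Delta}+\ln\ln\frac{8r^*}{\varepsilon}\Big).$$

Each round involves $O(\ln\ln(\kappa+16))$ points. More generally, for exact or inexact derivatives, one scalar sequence gives the optimal number of rounds up to an absolute factor. The matching lower bound holds for all deterministic methods. It is proved in $\ell^1$ for exact derivatives, and in a nonseparable $\ell^1$ space otherwise.

The closest complexity results known to us are the following. Jang and Ryu [10] show that derivatives do not improve the worst-case rate of Picard iteration for smooth contractions. Our theorem measures the gain that becomes possible once $K$ is prescribed. For monotone problems in Euclidean space, optimal orders for methods using Jacobians are obtained in [17], [18], following [6], [14], and inexact Jacobians are treated in [1]. Those analyses rely on an inner product, which is not available here.

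Several of our tools are borrowed. Shifted Newton steps are used in pseudo-transient continuation [12] and in proximal Newton methods [14]. A shift proportional to the square root of the residual appears in [13]. The resolvent inequalities are standard for accretive operators [7]. Several steps of a recursion are corrected simultaneously in parallel-in-time methods [5], and the adversary argument follows the pattern of [15].

## 2. SEMILOCAL CONVERGENCE ANALYSIS

Fix constants $\eta>0$, $0<M_0\le K$, $\mu_0\in[0,1)$ and $\mu\ge0$ such that

$$2M_0\eta\le(1-\mu_0)^2. \tag{4}$$

Let $\kappa$ and $\Delta$ be as above, and define

$$g(t)=\frac{M_0}{2}t^2-(1-\mu_0)t+\eta,\qquad r_0=0,\qquad r_{n+1}=r_n+g(r_n). \tag{5}$$

The sequence $\{r_n\}$ increases to the smallest zero $r^*=2\eta/(1-\mu_0+\Delta)$ of $g$. Put $q=\mu_0+M_0r^*=1-\Delta$, and note that

$$g(r^*-e)=\Delta e+\frac{M_0}{2}e^2.$$

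We write $\bar U(x,r)$ for a closed ball, and $U=\bar U(x_0,r^*)$.

We first recall the known result for method (3), from [2], [8], [11].

**Theorem 2.1.** *Suppose that* (4) *holds, $U\subseteq D$, $A_0^{-1}\in L(Y,X)$, and*

$$\|A_0^{-1}F(x_0)\|\le\eta, \tag{6}$$

$$\|A_0^{-1}[F'(x)-A_0]\|\le M_0\|x-x_0\|+\mu_0\qquad(x\in U). \tag{7}$$

*Then* (1) *has exactly one solution $x^*$ in $U$, and the iterates* (3) *satisfy*

$$\|x_n-x_0\|\le r_n,\qquad \|A_0^{-1}F(x_n)\|\le g(r_n),\qquad \|x_n-x^*\|\le r^*-r_n. \tag{8}$$

We shall also assume that, for $x,y\in U$,

$$\|A_0^{-1}[F'(x)-F'(y)]\|\le K\|x-y\|, \tag{9}$$

$$\|A_0^{-1}[F'(x)-A(x)]\|\le\mu. \tag{10}$$

Condition (9) is a hypothesis of [2, Theorem 2.2]. Condition (10) only describes the available information. It holds with $\mu=0$ for $A=F'$, and with $\mu=1$ for $A\equiv A_0$.

For $t\in[0,r^*)$ let $p(t)$ be the unique $p\in(t,r^*)$ such that

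$$g(p)=\frac K2(p-t)^2+\mu(p-t). \tag{11}$$

Define

$$t_0=0,\qquad t_{n+1}=\max\{t_n+g(t_n),\,p(t_n)\},\qquad \nu(\varepsilon)=\min\{n:\ r^*-t_n\le\varepsilon\}. \tag{12}$$

In one *round*, a method names finitely many points and receives $F$ and $A$ at each of them. A *deterministic method* may choose these points, and its output, as arbitrary functions of the constants and of the answers from earlier rounds. The letter $C$ denotes absolute constants, not always the same.

Our main result is the following.

**Theorem 2.2.** *Let the constants satisfy* (4), *and let $0<\varepsilon\le r^*/2$. Then:*

(a) *The sequence $\{t_n\}$ increases to $r^*$, and $t_n\ge r_n$, with equality if $\mu\ge1$. If $\mu=0$, then*

$$r^*-t_n\le r^*\big(1+\kappa^{-1/2}\big)^{-n}. \tag{13}$$

*If $\mu=0$ and $\Delta>0$, then*

$$\nu(\varepsilon)\le C\Big[(1+\sqrt\kappa)\ln\frac{2(1-\mu_0)}{\Delta}+\ln\ln\frac{8r^*}{\varepsilon}\Big]. \tag{14}$$

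(b) *Under the hypotheses of Theorem 2.1 together with* (9) *and* (10), *the combined method described below is well defined and remains in $U$. It does not depend on $\varepsilon$, and it produces a point $x$ with $\|x-x^*\|\le\varepsilon$ within $C\nu(\varepsilon)$ rounds. Each of these rounds involves at most $C\ln(\nu(\varepsilon)+2)$ points, and at most $C\ln\ln(\kappa+16)$ points if $\mu=0$.*

(c) *Let $X=Y=D=\ell^1(\Gamma)$, $x_0=0$ and $A_0=I$, where $\Gamma=\mathbf N$ if $\mu=0$ and $\Gamma=(0,\infty)$ if $\mu>0$. For every deterministic method using $n<\nu(\varepsilon)/32$ rounds, there are $F$ and $A$ satisfying* (6), (7), (9), (10) *for which its output $x$ has $\|x-x^*\|>\varepsilon$.*

**Notation.** Replacing $F$ and $A$ by $A_0^{-1}F(x_0+\cdot)$ and $A_0^{-1}A(x_0+\cdot)$, we assume from now on that $Y=X$, $x_0=0$ and $A_0=I$. Put $G=I-F$. Integration along a segment gives, for $x,y\in U$,

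$$\|G(x)-G(y)\|\le\Big(\mu_0+\frac{M_0}{2}(\|x\|+\|y\|)\Big)\|x-y\|, \tag{15}$$

$$\|F(x)-F(y)-A(y)(x-y)\|\le\frac K2\|x-y\|^2+\mu\|x-y\|. \tag{16}$$

In particular $G(U)\subseteq U$. Let $P_\rho$ be the radial retraction onto $\bar U(0,\rho)$. Since $P_\rho y$ is a point of that ball nearest to $y$,

$$\|P_\rho y-z\|\le2\|y-z\|\qquad(\|z\|\le\rho). \tag{17}$$

For $f>0$ set

$$\chi(f)=\frac{\mu+\sqrt{\mu^2+2Kf}}{2},\qquad S(f)=\frac{f}{\chi(f)},\qquad V(f)=\max\{f,S(f)\},$$

and let $S(0)=0$. Thus $S(f)$ is the nonnegative root $s$ of $Ks^2/2+\mu s=f$. These three functions are increasing, and

$$\chi(f)\ge\mu,\qquad \chi(f)^2\ge Kf/2,\qquad S(4f)\le4S(f),\qquad V(4f)\le4V(f).$$

For $k\ge0$ define

$$e_k=2^{-k}r^*,\qquad \rho_k=r^*-e_k,\qquad U_k=\bar U(0,\rho_k),\qquad \phi_k=g(\rho_k),\qquad \delta_k=\Delta+M_0e_k,$$

$$\Theta_k=\frac{\min\{1,\chi(\phi_k)\}}{\delta_k},\qquad s_k=\frac{S(\phi_k)}{100}.$$

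Then $\delta_ke_k/2\le\phi_k\le\delta_ke_k$ and $\phi_k\le4\phi_{k+1}$. Finally, let

$$\omega(e)=\min\Big\{q,\ \frac{2Ke+4\mu}{\Delta}\Big\},$$

with $\omega\equiv1$ if $\Delta=0$.

**Stage $k$.** For $k\ge1$, this procedure transforms a point $x\in U_k$ into another point of $U_k$. Put

$$H(y)=F(y)-\frac{\phi_k}{\eta}F(0),\qquad \lambda=\frac{1}{100\chi(\phi_k)},\qquad T=6\Big\lceil\frac1{\lambda\delta_k}\Big\rceil,$$

$$\alpha_0=25s_k,\qquad \alpha_{i+1}=8\lambda(K\alpha_i+\mu)\alpha_i.$$

Let $w$ be the least positive integer with $4T\alpha_w\le s_k$. For $a,y\in U_k$ define

$$\Phi(a,y)=P_{\rho_k}\Big[y-(I+\lambda A(y))^{-1}\big(y+\lambda H(y)-a\big)\Big]. \tag{18}$$

This is a retracted Newton-like step from $y$ for the equation $z+\lambda H(z)=a$. In the original variables its operator is $A_0+\lambda A(y)$. It requires no evaluation at $a$.

Set $y_0=x$. For $m=1,\dots,T+w-1$ perform the following *sweep*.

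1. Append the point $y_m:=y_{m-1}$.
2. Evaluate $F$ and $A$ at the points $y_j$ with $\max\{1,m-w+1\}\le j\le m$.
3. For these $j$, in increasing order, overwrite $y_j$ by $\Phi(y_{j-1},y_j)$, using the newest value of $y_{j-1}$.

The output of the stage is $y_T$. Each sweep is one round with at most $w$ points.

**The combined method.** There are three phases. The first round always supplies $F(0)$.

*Phase I.* Run (3) up to the first index $N$ with $\chi(g(r_N))<1$. If $\mu\ge1$ there is no such index; then $N=\infty$ and the method is (3).

*Phase II.* Define $k_0\ge1$ by $\rho_{k_0-1}\le r_N<\rho_{k_0}$. Let $k_1$ be the least $k\ge0$ with $\omega(3e_k)\le1/2$, or $\infty$ if there is none. Starting from $x_N$, perform in succession the stages $k$ with $k_0\le k\le k_1$, if there are any.

*Phase III.* If $k_1<\infty$, set $b=3e_{k_1}$ and repeat the following step. Replace the current point $x$ by $G(x)$ if $\omega(b)=q$, and by $P_{r^*}[x-A(x)^{-1}F(x)]$ otherwise. Then replace $b$ by $\omega(b)b$.

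We need two lemmas. Write $\sigma(t)=\max\{t+g(t),p(t)\}$ and $E_n=r^*-t_n$.

**Lemma 2.3.** (a) *The function $\sigma$ is well defined and increasing on $[0,r^*)$, with $t<\sigma(t)<r^*$ and*

$$\max\{g(t),\,S(g(\sigma(t)))\}\le\sigma(t)-t\le V(g(t)). \tag{19}$$

*Moreover $r_n\le t_n<r^*$ for all $n$, and $t_n=r_n$ for $n\le N$.*

(b) *For $k\ge1$ the number $a_k=\nu(e_k)-\nu(e_{k-1})$ satisfies*

$$\frac{\Theta_k}{4}-1\le a_k\le2\Theta_k+1, \tag{20}$$

*and $\nu(e_{k+1})\le34\,\nu(e_k)$.*

(c) *For all $n\ge0$, $E_{n+1}\ge\omega(E_n)E_n/8$.*

*Proof.* (a) Equation (11) says that $p-S(g(p))=t$. The left side is continuous and strictly increasing on $[0,r^*]$. It is less than $t$ at $p=t$ and equals $r^*$ at $p=r^*$. Hence $p(t)$ exists, is unique, and increases with $t$. The function $t+g(t)$ is also increasing, and it fixes $r^*$.

Inequality (19) follows from $p(t)-t=S(g(p(t)))$ and $t<p(t)\le\sigma(t)$. Monotonicity gives $t_n\ge r_n$ by induction. If $\chi(g(t))\ge1$, then $V(g(t))=g(t)$, so $\sigma(t)=t+g(t)$. This proves the last assertion.

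(b) The number $a_k$ counts the terms $t_n$ in $[\rho_{k-1},\rho_k)$, an interval of length $e_k$. We have $V(\phi_k)=\phi_k/(\delta_k\Theta_k)$, so

$$\frac{e_k}{2\Theta_k}\le V(\phi_k)\le\frac{e_k}{\Theta_k}.$$

By (19), consecutive terms in the interval differ by at least $V(\phi_k)$. This gives the upper bound in (20).

The first term that is at least $\rho_{k-1}$ is at most $\sigma(\rho_{k-1})\le\rho_{k-1}+V(\phi_{k-1})$. After $a_k$ further steps, each of length at most $V(\phi_{k-1})$, the sequence has reached $\rho_k$. Hence $e_k\le4(a_k+1)V(\phi_k)$, which gives the lower bound.

Since $\Theta_{k+1}\le2\Theta_k$, (20) yields $a_{k+1}\le16a_k+17$. The last assertion follows because $a_k\le\nu(e_k)$ and $\nu(e_k)\ge1$.

(c) Put $t=t_n$, $e=E_n$ and $e'=r^*-p(t)$. First,

$$r^*-t-g(t)=\Big(\mu_0+\frac{M_0}{2}(r^*+t)\Big)e\ge\frac{qe}{2}.$$

If $e'\ge e/4$ we are done, since $\omega\le q\le1$. Otherwise (11) and $M_0\le K$ give

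$$\Delta e'=\frac K2(e-e')^2-\frac{M_0}{2}e'^2+\mu(e-e')\ge\frac K2e(e-2e')+\mu(e-e')\ge\frac{(2Ke+4\mu)e}{8}.$$

Thus $\Delta>0$ and $e'\ge\omega(e)e/8$. □

**Lemma 2.4.** *Assume the hypotheses of Theorem* 2.2(b). *Let $k\ge1$, and let $x,z\in U_k$ satisfy $\|F(z)\|\le2\phi_{k-1}$ and $\|x-z\|\le s_{k-1}$. Then stage $k$, started at $x$, is well defined and takes at most $2T$ rounds. For its output $x^+\in U_k$ there is $z^+\in U_k$ such that*

$$\|F(z^+)\|\le2\phi_k,\qquad \|x^+-z^+\|\le s_k,\qquad \|z^+-x^*\|\le2e_k. \tag{21}$$

*Furthermore $w\le C\ln T$, and $w\le C\ln\ln T$ if $\mu=0$.*

*Proof.* Write $s=s_k=\lambda\phi_k$. We have $\lambda\mu\le10^{-2}$ and $\lambda Ks\le2\cdot10^{-4}$. Therefore $8\lambda(K\alpha_0+\mu)\le0.12$, and by induction

$$\alpha_{i+1}\le\alpha_i/8.$$

Since $T\ge6$, it follows that $w\le\lceil\log_8(100T)\rceil\le T$. If $\mu=0$, then $\alpha_i=\alpha_0(8\lambda K\alpha_0)^{2^i-1}\le8^{1-2^i}\alpha_0$. This proves the assertions about $w$ and the number of rounds.

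*The resolvent.* For $y\in U_k$ we have $y-H(y)=G(y)-(\phi_k/\eta)G(0)$. By (15),

$$\|y-H(y)\|\le\mu_0\rho_k+\frac{M_0}{2}\rho_k^2+\eta-\phi_k=\rho_k.$$

So $I-H$ maps $U_k$ into itself, with Lipschitz constant $\mu_0+M_0\rho_k=1-\delta_k$. For $a\in U_k$, the map $y\mapsto[a+\lambda(y-H(y))]/(1+\lambda)$ is therefore a contraction of $U_k$. Its fixed point $Ja\in U_k$ satisfies $Ja+\lambda H(Ja)=a$. Also

$$\|y-y'+\lambda(H(y)-H(y'))\|\ge(1+\lambda\delta_k)\|y-y'\|\qquad(y,y'\in U_k).$$

Hence $J$ has Lipschitz constant $\gamma=(1+\lambda\delta_k)^{-1}$. Taking $y=a$ and $y'=Ja$ shows that $R(a):=\|a-Ja\|$ is at most $\lambda\|H(a)\|$. The function $R$ is $2$-Lipschitz and $R(Ja)\le\gamma R(a)$, so

$$R(y)\le\gamma R(a)+2\|y-Ja\|\qquad(a,y\in U_k). \tag{22}$$

Since $\|H(z)\|\le2\phi_{k-1}+\phi_k\le9\phi_k$ and $s_{k-1}\le4s$,

$$R(x)\le R(z)+2\|x-z\|\le17s. \tag{23}$$

*One step.* For $y\in U_k$ we have $\|I-A(y)\|\le1+\mu$. The Banach lemma, applied to $(1+\lambda)I-\lambda(I-A(y))$, gives

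$$\|(I+\lambda A(y))^{-1}\|\le(1-\lambda\mu)^{-1}\le2.$$

The vector in square brackets in (18) differs from $Ja$ by

$$\lambda(I+\lambda A(y))^{-1}\big[F(Ja)-F(y)-A(y)(Ja-y)\big].$$

By (16) and (17), $\|\Phi(a,y)-Ja\|\le2\lambda K\|y-Ja\|^2+4\lambda\mu\|y-Ja\|$. In particular,

$$\|y-Ja\|\le2\alpha_i\quad\Longrightarrow\quad\|\Phi(a,y)-Ja\|\le\alpha_{i+1}. \tag{24}$$

*The sweeps.* We claim that after sweep $m$,

$$\|y_j-Jy_{j-1}\|\le\alpha_{\min\{w,\,m-j+1\}}\qquad(1\le j\le m). \tag{25}$$

There is nothing to prove for $m=0$. Suppose the claim holds after sweep $m-1$, where $m\le T+w-1$. By (22) and (23),

$$R(y_{m-1})\le17s+2\sum_{i=1}^{w-1}\alpha_i+2T\alpha_w\le\Big(17+\frac{50}{7}+\frac12\Big)s\le\alpha_0.$$

Thus, once $y_m=y_{m-1}$ has been appended, every index $j$ treated in sweep $m$ satisfies $\|y_j-Jy_{j-1}\|\le\alpha_{m-j}$.

Denote the values after the sweep by $\tilde y_j$. We go through the treated indices in increasing order and show that

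$$\|\tilde y_{j-1}-y_{j-1}\|\le\alpha_{m-j}.$$

This holds for the first of them, whose predecessor does not move. If it holds for $j$, then $\|y_j-J\tilde y_{j-1}\|\le2\alpha_{m-j}$, and (24) gives

$$\|\tilde y_j-J\tilde y_{j-1}\|\le\alpha_{m-j+1},\qquad \|\tilde y_j-y_j\|\le3\alpha_{m-j}.$$

The first inequality is (25) for this $j$. If $j<m$, the second gives the required bound for $j+1$, because $3\alpha_{m-j}\le\alpha_{m-j-1}$. For $j\le m-w$ neither $y_j$ nor $y_{j-1}$ moves, so the bound $\alpha_w$ persists. This proves (25).

*The output.* After the last sweep, $\|y_j-Jy_{j-1}\|\le\alpha_w$ for $1\le j\le T$. Bernoulli's inequality gives $\gamma^T\le2^{-6}$. By (22) and (23),

$$R(y_T)\le\frac{17s}{64}+2T\alpha_w\le s.$$

Put $z^+=Jy_T$. Then $\|x^+-z^+\|\le s$ and $\|H(z^+)\|=R(y_T)/\lambda\le\phi_k$, so $\|F(z^+)\|\le2\phi_k$. Finally, $\mu_0+M_0(\rho_k+r^*)/2=1-\phi_k/e_k$. Hence (15) gives

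$$\|z^+-x^*\|\le\|F(z^+)\|+\Big(1-\frac{\phi_k}{e_k}\Big)\|z^+-x^*\|,$$

and the last inequality in (21) follows. □

*Proof of Theorem 2.2.* (a) The first assertions follow from Lemma 2.3(a). Let $\mu=0$. The quotient $g(r^*-e)/e^2$ is nonincreasing in $e$. On $(0,r^*]$ it is therefore at least

$$\frac{\eta}{(r^*)^2}\ge\frac{(1-\mu_0)^2}{4\eta}=\frac{K}{2\kappa}.$$

By (19), $E_n-E_{n+1}\ge\sqrt{2g(t_{n+1})/K}\ge\kappa^{-1/2}E_{n+1}$. This proves (13).

Next, $\delta_0=1-\mu_0$, $Kr^*\le\kappa\delta_0$ and $\delta_k\ge\max\{\Delta,2^{-k}\delta_0\}$. Consequently

$$\Theta_k^2\le\frac{Ke_k}{2\delta_k}\le\kappa\min\Big\{1,\frac{2^{-k}\delta_0}{\Delta}\Big\}, \tag{26}$$

where the minimum is $1$ if $\Delta=0$. Suppose $\Delta>0$, and take $k=\lceil\log_2((1+\kappa)\delta_0/\Delta)\rceil$. Then $Ke_k\le\Delta$. By (20) and (26),

$$n:=\nu(e_k)\le k+2\sum_{i\ge1}\Theta_i\le C(1+\sqrt\kappa)\ln\frac{2\delta_0}{\Delta}.$$

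From (11), $\Delta E_{j+1}\le g(p(t_j))\le KE_j^2/2$ for every $j$. Thus $E_{n+i}\le2^{1-2^i}r^*$ for $i\ge0$, and (14) follows.

(b) *The method is well defined.* Theorem 2.1 covers Phase I. Let $N<\infty$. By (8), the pair $x=z=x_N$ satisfies the hypotheses of Lemma 2.4 for $k=k_0$. By (21), each stage supplies the hypotheses for the next.

For $1\le k\le k_1$ we have $\omega(6e_k)=\omega(3e_{k-1})>1/2$, so $\Delta<24Ke_k+8\mu$. Hence

$$\phi_k\le\frac K2(8e_k)^2+\mu(8e_k).$$

This gives $S(\phi_k)\le8e_k$, and so $s_k\le e_k$. The output of each stage $k$ of Phase II is therefore within $3e_k$ of $x^*$. If Phase II is empty, then $\|x_N-x^*\|\le e_{k_0-1}\le e_{k_1}$. In either case Phase III, if reached, begins with

$$x\in U,\qquad \|x-x^*\|\le b,\qquad \omega(b)\le1/2.$$

Each step of Phase III preserves these properties. If $\omega(b)=q$, this follows from (15). Otherwise $\Delta>0$, $\mu\le\Delta/8$ and $\|I-A(x)\|\le1-\Delta+\mu$, so $\|A(x)^{-1}\|\le2/\Delta$. By (16) and (17), the new error is at most

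$$\frac4\Delta\Big(\frac K2b^2+\mu b\Big)=\omega(b)b.$$

*The number of rounds.* Put $n=\nu(\varepsilon)\ge1$. If $n\le N$, then $\|x_n-x^*\|\le r^*-t_n\le\varepsilon$. Suppose $N<n$, and choose $j\ge1$ with $e_{j+1}<\varepsilon\le e_j$. Since $r^*-r_N=E_N>\varepsilon$, we have $k_0\le j+1$. Let $k=\min\{j+3,k_1\}$. By Lemma 2.3(b),

$$\nu(e_k)\le\nu(e_{j+3})\le34^3n.$$

We also have $k\le7\nu(e_k)$. Indeed, if $k\ge1$, then $\omega(e)\ge\omega(6e_k)/6>1/12$ for $e\ge e_k$. Lemma 2.3(c) gives $E_{i+1}\ge E_i/96$ for $i<\nu(e_k)$, whence $2^{-k}\ge96^{-\nu(e_k)}$.

For $i\ge k_0$ we have $\chi(\phi_i)<1$, so stage $i$ has $T=6\lceil100\Theta_i\rceil$. By (20), $T\le C(a_i+1)$. The stages with $k_0\le i\le k$ therefore take at most

$$C\sum_{i=1}^k(a_i+1)=C(\nu(e_k)+k)\le Cn$$

rounds in total. If $k=j+3$, the error is now at most $3e_{j+3}<\varepsilon$.

Otherwise $k=k_1$ and Phase III begins. Two steps bring $b$ below $r^*=E_0$. If $b\le E_i$, four more steps replace $b$ by a number not exceeding

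$$\frac{\omega(b)b}{8}\le\frac{\omega(E_i)E_i}{8}\le E_{i+1}.$$

So $4n+2$ steps of Phase III suffice.

Phases I and III use one point per round. Every stage used above has $T\le Cn$. If $\mu=0$, then also $T\le C(1+\sqrt\kappa)$, by (26). The bounds on the number of points now follow from Lemma 2.4.

(c) We construct an equation whose solution has $n+1$ nonzero coordinates, and for which each round reveals the position of at most one of them.

*Scalar data.* Put $\tau_j=t_{32j}$ for $0\le j\le n$, and $\tau_{n+1}=r^*$. Let $f_j=g(\tau_j)$, so that $f_0=\eta$ and $f_{n+1}=0$. For $1\le j\le n+1$ put

$$d_j=\tau_j-\tau_{j-1},\qquad v_j=d_j\Big(\mu_0+\frac{M_0}{2}(\tau_{j-1}+\tau_j)\Big)=d_j+f_j-f_{j-1}.$$

Let $1\le j\le n$. Summing (19) over $32$ steps gives $d_j\ge f_{j-1}+31f_j$ and $d_j\ge32S(f_j)$. Moreover $\tau_j\ge\eta\ge(1-\mu_0)r^*/2$ and $M_0r^*\le1$, so

$$\frac{v_j}{d_j}\ge\mu_0+\frac{(1-\mu_0)M_0r^*}{4}\ge\frac q4.$$

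We have obtained

$$v_j\ge32f_j,\qquad v_j\ge\frac{qd_j}{4},\qquad f_j\le\frac K2\Big(\frac{d_j}{32}\Big)^2+\frac{\mu d_j}{32}. \tag{27}$$

Call $j\in\{1,\dots,n\}$ *linear* if $f_j\le\mu d_j/16$, and *quadratic* otherwise. A quadratic index satisfies $f_j\le Kd_j^2/1024$. If $\mu=0$, all indices are quadratic.

*The operators.* Let $u_a$ $(a\in\Gamma)$ be the unit vectors of $\ell^1(\Gamma)$, and write $x_a$ for the coordinates of $x$. The rule $u_a*u_b=u_{\max\{a,b\}}$ defines a symmetric bilinear product with $\|x*y\|\le\|x\|\|y\|$. Put

$$Q(x)=\mu_0x+\frac{M_0}{2}\,x*x,\qquad\text{so that}\qquad Q(x)_c=x_c\Big(\mu_0+M_0\sum_{a<c}x_a+\frac{M_0}{2}x_c\Big).$$

Then $\|Q'(x)\|\le\mu_0+M_0\|x\|$, which is at most $q$ on $U$, and $Q'$ is $M_0$-Lipschitz.

For $c_1<\dots<c_{n+1}$ in $\Gamma$, to be chosen later, let $F=I-G$ with

$$G(x)=\eta u_{c_1}+Q(x)+\sum_{j=1}^n\psi_j(x)\,(u_{c_{j+1}}-u_{c_j}). \tag{28}$$

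The functions $\psi_j$ are defined as follows, where $\xi_+=\max\{\xi,0\}$.

- If $j$ is linear, $\psi_j(x)=\varphi_j(Q(x)_{c_j})$, where $\varphi_j(\xi)=\theta_j\xi$ and $\theta_j=f_j/v_j$. By (27), $\theta_j\le\min\{1,\mu/(4q)\}$.
- If $j$ is quadratic and $K\ge2M_0$, $\psi_j(x)=\varphi_j(Q(x)_{c_j})$, where $\varphi_j(0)=0$ and $\varphi_j'(\xi)=\min\{1,\,8f_j(\xi-v_j/2)_+/v_j^2\}$.
- If $j$ is quadratic and $K<2M_0$, $\psi_j(x)=4f_j(x_{c_j}-d_j/2)_+^2/d_j^2$.

Let $A(x)$ be the derivative of the operator obtained from $F$ by deleting the terms with linear $j$.

*The hypotheses.* Clearly $F(0)=-\eta u_{c_1}$, which gives (6). For $x\in U$,

$$\|[F'(x)-A(x)]h\|\le2\sum_{j\text{ linear}}\theta_j\,|(Q'(x)h)_{c_j}|\le\mu\|h\|,$$

which gives (10). To verify (7) and (9) we distinguish two cases.

Suppose $K\ge2M_0$. Then $G=\eta u_{c_1}+\Lambda\circ Q$, where

$$\Lambda(y)=y+\sum_{j=1}^n\varphi_j(y_{c_j})(u_{c_{j+1}}-u_{c_j}).$$

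Since $0\le\varphi_j'\le1$, each $\Lambda'(y)u_a$ is a convex combination of unit vectors. Thus $\|\Lambda'(y)\|\le1$, and (7) follows. Each $\varphi_j'$ has Lipschitz constant at most $K/(8q^2)$: for quadratic $j$ this bounds $8f_j/v_j^2$, by (27). So $\Lambda'$ has Lipschitz constant at most $K/(4q^2)$. By the chain rule, $G'$ has Lipschitz constant at most $K/4+M_0\le K$ on $U$.

Suppose $K<2M_0$, and fix $x,y$. For quadratic $j$ we have $8f_j/d_j^2\le M_0$. Hence there is $\theta_j\in[0,1]$, depending on $x$ and $y$, with

$$[\psi_j'(x)-\psi_j'(y)]h=\theta_jM_0(x-y)_{c_j}h_{c_j}.$$

It follows that $[G'(x)-G'(y)]h=M_0B(x-y,h)$ for a bounded bilinear map $B$ with the following values. If $\max\{a,b\}=c_j$ with $j$ linear, or $a=b=c_j$ with $j$ quadratic, then

$$B(u_a,u_b)=(1-\theta_j)u_{c_j}+\theta_ju_{c_{j+1}}.$$

In all other cases $B(u_a,u_b)=u_{\max\{a,b\}}$. Thus $\|B\|\le1$ and $G'$ is $M_0$-Lipschitz, which gives (9). Each $G'(0)u_a$ is $\mu_0$ times a convex combination of unit vectors. So $\|G'(0)\|\le\mu_0$, and (7) follows.

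*The solution.* Let $x^*=\sum_{j=1}^{n+1}d_ju_{c_j}$. Then $\|x^*\|=r^*$ and $Q(x^*)=\sum_{j=1}^{n+1}v_ju_{c_j}$. In all three cases $\psi_j(x^*)=f_j$; in the second we use $4f_j\le v_j$. The coordinate $c_j$ of $G(x^*)$ is therefore $f_{j-1}+v_j-f_j=d_j$, and its other coordinates vanish. So $x^*$ is the solution of (1) in $U$.

*The choice of the $c_j$.* Say that $j$ is *inactive* at $x$ if $\psi_j(x)=0$ and, when $j$ is quadratic, also $\psi_j'(x)=0$. An inactive term contributes to neither $F(x)$ nor $A(x)$. Whether $j$ is inactive at $x$ depends on $c_j$ but not on the other $c_i$.

Given finitely many points, there are arbitrarily large choices of $c_j$ that make $j$ inactive at all of them. If $\Gamma=(0,\infty)$, take $c_j$ outside their supports, which are countable. If $\Gamma=\mathbf N$, then $j$ is quadratic, and $x_c$ and $Q(x)_c$ tend to zero as $c\to\infty$.

Now run the method. When it has named the points of round $i$, choose $c_i$, larger than the earlier choices, so that $i$ is inactive at every point named so far. Answer the round using only the terms $j<i$ of the sum in (28). These answers involve only $c_1,\dots,c_i$. In the end every $j\ge i$ is inactive at the points of round $i$, so all the answers are correct for the final pair $F,A$.

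Let $x$ be the output. Since $32n<\nu(\varepsilon)$, we have $d_{n+1}=r^*-t_{32n}>\varepsilon$. Choose $c_{n+1}$, larger than the earlier choices, with $|x_{c_{n+1}}|<d_{n+1}-\varepsilon$. Then $\|x-x^*\|>\varepsilon$. □

**Remark 2.5.** (a) *Comparison with* [2]. The hypotheses of [2, Theorem 2.2] imply those of Theorem 2.2(b) with $A=F'$, and we do not need $\kappa\le1$.

To compare speeds, put $\beta_n=-g'(r_n)\in(0,1]$. Then $2M_0g(r_n)=\beta_n^2-\Delta^2$, so

$$\beta_{n+1}\ge\beta_n-\frac{\beta_n^2}{2}\ge\frac{\beta_n}{1+\beta_n},\qquad\text{and hence}\qquad \frac1{\beta_n}\le n+\frac1{1-\mu_0}.$$

For $\Delta=0$ this gives $r^*-r_n\ge r^*/(n+1)$. The bound (8) is attained by $F=-g$ on the real line. In contrast, (13) is geometric.

With the bounds (7)–(9), the Kantorovich test for Newton's method at $x_n$ reads $2Kg(r_n)\le\beta_n^2$. If $K\ge2M_0$, it forces $\beta_n\le\sqrt2\,\Delta$. This is impossible for $\Delta=0$, and otherwise requires

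$$n\ge\frac{1}{\sqrt2\,\Delta}-\frac1{1-\mu_0}.$$

In (14) the dependence on $1/\Delta$ is logarithmic.

(b) *The equality case.* Let $\Delta=0$. If $\mu=0$, then $\kappa=K/M_0$ and (12) becomes

$$E_{n+1}=E_n\min\Big\{1-\frac{M_0E_n}{2},\ \frac1{1+\kappa^{-1/2}}\Big\}. \tag{29}$$

Thus $\nu(\varepsilon)\sim\ln(1/\varepsilon)/\ln(1+\kappa^{-1/2})$ as $\varepsilon\to0$. By Theorem 2.2(c), the factor $\sqrt\kappa$ cannot be improved.

If $\mu>0$, then (20) gives $\nu(e_k)\ge\min\{1,\mu\}/(4M_0e_k)-1$. A fixed positive error bound for the derivative therefore rules out a geometric worst-case rate over all Banach spaces.

(c) *Values of $F$ only.* Take $\mu=1$ in Theorem 2.2(c). Over all Banach spaces, no deterministic method using only $A_0$ and values of $F$ can improve the step count given by (8) by more than a factor $32$.

(d) *Limitations.* The constant $C$ in Theorem 2.2(b) is large, and we have not tried to reduce it. One can retain (8) by continuing (3) alongside the combined method, at the cost of one more point per round. We do not claim optimality in Hilbert spaces or in a fixed finite dimension. For $\mu=0$, the total number of evaluations is optimal up to the factor $C\ln\ln(\kappa+16)$, and we do not know whether this iterated logarithm can be removed.

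We close with an equation for which (4) holds, $\kappa$ is large, and method (3) is in fact slow.

**Example 2.6.** Let $X=Y=\mathbf R^2$ with the maximum norm, $x_0=0$, $A_0=I$, $A=F'$, and

$$F(\xi,\zeta)=\Big(\xi-\frac{1+\xi^2}{2},\ \ \zeta-\frac12-\int_0^\zeta t\cos(99t)\,dt\Big).$$

Conditions (4), (6), (7), (9), (10) hold with

$$\eta=\tfrac12,\qquad M_0=1,\qquad K=100,\qquad \mu_0=\mu=0.$$

Hence $r^*=1$, $\Delta=0$ and $\kappa=100$.

The first coordinate of $x^*$ is $1$, and that of the iterate $x_n$ of (3) is $r_n$. So $\|x_n-x^*\|\ge1/(n+1)$, and the a priori test in Remark 2.5(a) is never passed.

The combined method leaves Phase I at $N=6$. From (29),

$$E_7=0.17969\ldots,\qquad E_n=\Big(\frac{10}{11}\Big)^{n-7}E_7\quad(n\ge7).$$

For instance, $\nu(10^{-12})=279$. By Theorem 2.2(b), the combined method reaches accuracy $\varepsilon$ with $O(\ln(1/\varepsilon))$ evaluations, whereas (3) needs at least $1/\varepsilon-1$.
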